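\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prob}{Prob}

\title{Tight semidefinite approximation ratios for mixed binary\\
quadratically constrained quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Hong and Luo studied the problem of finding a shortest vector at which $Q$ out of $M$ positive semidefinite quadratic forms are at least $1$ and the others are at least $\epsilon$. They bounded the ratio of its semidefinite programming (SDP) relaxation by $O(Q^2K+M^2)$ in the real case and $O(MK)$ in the complex case, where $K=M-Q+1$. We determine the worst-case ratio up to absolute constants for all $M$, $Q$ and $\epsilon$. With $p=2$ for real data and $p=1$ for complex data, it is $\Theta(K+Q^p)$ when $\epsilon=0$, and $\Theta(K^p+(M/K)^p+\epsilon M^p+\min\{1/\epsilon,M^p\})$ when $\epsilon>0$. In explicit parameter ranges it equals $K$ or $1/\epsilon$ exactly. For real data we also find the leading constant: the ratio is asymptotic to $\max\{K,2Q^2/\pi^2\}$ when $\epsilon=0$ and $M\to\infty$, and to $2(M-Q+\sqrt\epsilon\,Q)^2/\pi^2$ when $\sqrt\epsilon\,K\to\infty$. For the companion maximization problem we obtain an asymptotically exact ratio, in which the losses $1/\epsilon$ and $\ln M$ enter through their maximum instead of their product. All upper bounds are achieved by randomized rounding.
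\end{abstract}

\noindent{\bf Key words.} mixed binary quadratic programming, semidefinite relaxation, approximation ratio, randomized rounding, plank theorem

\smallskip
\noindent{\bf AMS subject classifications.} 90C22, 90C20, 90C59

\section{Introduction}
Admission control and interference suppression in wireless networks lead to two mixed binary quadratically constrained quadratic programs (MBQCQP), whose SDP relaxations were first analyzed by Xu, Hong and Luo \cite{XHL}. This paper determines how much these relaxations can lose. Throughout, $\F$ is $\R$ or $\C$, $\cM=\{1,\dots,M\}$ with $M\ge2$, $1\le Q\le M$, $0\le\epsilon\le1$, and $H_1,\dots,H_M$ are $N\times N$ positive semidefinite matrices of any rank. We write
\[
K=M-Q+1,\qquad p=2\ \text{ if }\F=\R,\qquad p=1\ \text{ if }\F=\C,\qquad a=1/p .
\]

{\bf The minimization model.} The first problem is
\begin{equation}\tag{P1}\label{P1}
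\begin{aligned}
v^{\min}_{\rm QP}=\min_{w\in\F^N,\ \beta\in\{0,1\}^M}\quad&\|w\|^2\\
{\rm s.t.}\quad&w^HH_iw\ge\beta_i+(1-\beta_i)\epsilon,\ \ i\in\cM,\qquad \textstyle\sum_i\beta_i=Q.
\end{aligned}
\end{equation}
In multicast beamforming \cite{SDL}, $w$ is the transmit beam and $w^HH_iw$ is the normalized signal to noise ratio of user $i$. The transmitter picks $Q$ users for full service and guarantees level $\epsilon$ to the rest.

The SDP relaxation replaces $ww^H$ by a matrix $X\succeq0$ and lets $\beta$ range over $[0,1]^M$. Denote its value by $v^{\min}_{\rm SDP}$. The \emph{worst-case ratio} $\mu_\F=\mu_\F(M,Q,\epsilon)$ is the supremum of $v^{\min}_{\rm QP}/v^{\min}_{\rm SDP}$ over all $N$ and all feasible data. With $c=\epsilon+(1-\epsilon)/K$, the main result of \cite{XHL} states that for $\epsilon>0$,
\begin{equation}\label{old}
\begin{aligned}
\mu_\R&\le\max\Big\{\frac{27}{\pi}\Big[M-Q+\frac{Q}{\sqrt c}\Big]^2,\ \frac{12(\sqrt{2M}-1)^2}{(\pi-2)^2c}\Big\},\\
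\mu_\C&\le\max\Big\{8\Big[M-Q+\frac Qc\Big],\ \frac{24(\sqrt M-1)^2}{c}\Big\}.
\end{aligned}
\end{equation}
For $\epsilon=0$ it gives $\mu_\R\le27Q^2K/\pi$ and $\mu_\C\le\max\{8Q,24(\sqrt Q-1)^2\}K$.

{\bf The maximization model.} For $\epsilon>0$ and $\sum_iH_i\succ0$, the second problem is
\begin{equation}\tag{P2}\label{P2}
\begin{aligned}
v^{\max}_{\rm QP}=\max_{w\in\F^N,\ \beta\in\{0,1\}^M}\quad&\|w\|^2\\
{\rm s.t.}\quad&w^HH_iw\le\beta_i\epsilon+(1-\beta_i),\ \ i\in\cM,\qquad \textstyle\sum_i\beta_i=Q.
\end{aligned}
\end{equation}
It is relaxed in the same way. Let $\rho_\F$ be the supremum of $v^{\max}_{\rm SDP}/v^{\max}_{\rm QP}$. The bound in \cite{XHL} is $\rho_\F=O((\tilde c/\epsilon)\ln M)$, where $\tilde c=1-(1-\epsilon)/K$.

{\bf Our Contributions.} We improve all of these bounds and prove matching lower bounds.
\begin{itemize}
\item[i)] For $\epsilon>0$, Theorem \ref{thm:order} gives, with absolute constants,
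\begin{equation}\label{order}
\mu_\F=\Theta\big(K^p+(M/K)^p+\epsilon M^p+\min\{1/\epsilon,M^p\}\big),
\end{equation}
and identifies a range in which $\mu_\F=1/\epsilon$. For example, if $K$ and $\epsilon^{-a}$ are of order $\sqrt M$, then $\mu_\R=\Theta(M)$ and $\mu_\C=\Theta(\sqrt M)$, whereas \eqref{old} gives $O(M^{5/2})$ and $O(M^{3/2})$.
\item[ii)] Theorem \ref{thm:real} finds the sharp form of the real bound in \eqref{old}:
\[
\mu_\R=\Big(\frac{2}{\pi^2}+o(1)\Big)\big[M-Q+\sqrt\epsilon\,Q\big]^2\qquad\text{as }\sqrt\epsilon\,K\to\infty .
\]
This covers every fixed $\epsilon>0$ as $M-Q\to\infty$.
\item[iii)] For $\epsilon=0$, Theorem \ref{thm:zero} replaces $O(Q^pK)$ by $\Theta(Q^p+K)$. The ratio is exactly $K$ when $K\ge7(Q-1)^2$ in the real case and when $M\ge4(Q-1)$ in the complex case. Theorem \ref{thm:zeroreal} shows that $\mu_\R$ is asymptotic to $\max\{K,2Q^2/\pi^2\}$, uniformly in $Q$.
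\item[iv)] Theorem \ref{thm:max} shows that $\rho_\F$ is asymptotic to $\max\{\tilde c/\epsilon,\ p\ln\max\{K,M/K,M^\epsilon\}\}$ as $M\to\infty$, uniformly in $Q$ and $\epsilon$.
\end{itemize}
The rounding in \cite{XHL} fixes the binary variables and then samples a direction. We sample first and choose the binary variables afterwards. The remark after Theorem \ref{thm:real} shows that the original order cannot achieve \eqref{order}.

{\bf Related Literature.} For $Q=M$ there is no binary choice. In that case Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ} showed that the ratio for \eqref{P1} has order $M^p$, and Nemirovski, Roos and Terlaky \cite{NRT} showed that the ratio for \eqref{P2} has order $\ln M$. We use the sampling distributions of these two papers, and our hard instances for \eqref{P1} are assembled from planar examples of the kind used in \cite{LSTZ}. Xu and Hong \cite{XH} treated models with several beams and recovered the bound $27Q^2K/\pi$ as a special case. We know of no earlier improvement of the bounds in \cite{XHL} for general $Q<M$.

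For rank-one data and $Q=M$, Ball's complex plank theorem \cite{BallC} and the zone theorem of Jiang and Polyanskii \cite{JP} directly give the bounds $M$ and $1/\sin^2(\pi/2M)$ in the complex and real cases. These theorems produce one good vector. To handle higher ranks and the cardinality constraint we need a set of good vectors of substantial measure. Lemma \ref{lem:zone} obtains one by combining the merging argument of \cite{JP} with Bang's lemma \cite{Bang} in Bogn\'ar's form \cite{Bognar}. The use of Bang's lemma for volume estimates appears in \cite{BallL,BP}. Lemma \ref{lem:gauss} follows the coefficient-transfer method of Sz\'ekely and Bakirov \cite{SB}, and takes the place of probability estimates in \cite{LSTZ,HLNZ}. These two lemmas are tools, and we prove them in the form we need without claiming priority.

{\bf Notations.} The $j$th largest of the numbers $R_1,\dots,R_M$ is $R_{[j]}$. A standard Gaussian vector $g\in\F^N$ has $\E gg^H=I$ and is circularly symmetric if $\F=\C$. We put $F(t)=\Prob(|g_1|^2\le t)$. Its density is proportional to $t^{a-1}e^{-at}$, so $F$ is concave and $y\mapsto F(1/y)$ is convex on $[1,\infty)$. Moreover,
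\begin{equation}\label{Fbounds}
F(t)\le\sqrt{2t/\pi},\ \ F(1)<0.683\quad(\F=\R);\qquad F(t)\le t,\ \ F(1)<0.633\quad(\F=\C).
\end{equation}
Finally, $\kappa=\sqrt2/\pi$ if $\F=\R$ and $\kappa=1/8$ if $\F=\C$.

\section{Tight bounds for the minimization model}
\subsection{The SDP relaxation and planar instances}
The relaxation of \eqref{P1}, called (SDP2) in \cite{XHL}, is
\begin{equation}\label{SDPmin}
\begin{aligned}
v^{\min}_{\rm SDP}=\min_{X\succeq0,\ \beta\in[0,1]^M}\quad&\Tr[X]\\
{\rm s.t.}\quad&\Tr[H_iX]\ge\beta_i+(1-\beta_i)\epsilon,\ \ i\in\cM,\qquad\textstyle\sum_i\beta_i=Q .
\end{aligned}
\end{equation}
Let $(\bar\beta,\bar X)$ be optimal and put $d_i=\bar\beta_i+(1-\bar\beta_i)\epsilon$. In proving upper bounds we scale all $H_i$ by a common factor so that $\Tr[\bar X]=1$. Every convex function $\varphi$ on $[\epsilon,1]$ satisfies
\begin{equation}\label{convex}
\sum_{i\in\cM}\varphi(d_i)\le Q\varphi(1)+(M-Q)\varphi(\epsilon).
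\end{equation}
Also $Q\le Q-1+K\bar\beta_{[Q]}$, so $\bar\beta_{[Q]}\ge1/K$, as observed in \cite{XHL}.

The lower bounds use the following matrices.

\begin{lemma}\label{lem:cover}
For each $n\ge1$ there are $2\times2$ positive semidefinite matrices $G_1,\dots,G_n$ over $\F$, of rank one and trace $2$, such that
\[
\|w\|^2\ge(\kappa n)^p\min_jw^HG_jw\qquad\text{for all }w\in\F^2 .
\]
We call them an \emph{$n$-family}. More generally, if $\F=\R$ and $t_1,\dots,t_n>0$, there are matrices of the same type such that the inequalities $w^TG_jw\ge t_j$, $1\le j\le n$, imply $\|w\|\ge\kappa\sum_j\sqrt{t_j}$.
\end{lemma}

\begin{proof}
We take $G_j=2u_ju_j^H$ with unit vectors $u_j$. For $\F=\R$, the lines through the origin form a circle of length $\pi$. Cut it into arcs of half-lengths $\theta_j=\frac\pi2\sqrt{t_j}/\sum_l\sqrt{t_l}$, and let $u_j$ be normal to the middle line of arc $j$. If $w$ lies on a line of arc $j$, then $w^TG_jw\le2\theta_j^2\|w\|^2$. This proves both real claims.

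For $\F=\C$, the quantity $(1-|u^Hv|^2)^{1/2}=\|uu^H-vv^H\|_F/\sqrt2$ is a metric on complex lines in $\C^2$. A ball of radius $s\le1$ has normalized measure $s^2$. Hence a maximal set of lines $\C v_j$ with pairwise distances greater than $2/\sqrt n$ has at most $n$ members, and every line is within $2/\sqrt n$ of one of them. Taking $u_j\perp v_j$, with repetitions if needed, gives $\min_j2|u_j^Hw|^2\le8\|w\|^2/n$.
\end{proof}

\subsection{Randomization with deferred selection}
Our procedure is listed in Table \ref{tab:min}. Almost surely $R_i>0$ whenever $d_i>0$. At least $Q$ of the $d_i$ are positive, and all are if $\epsilon>0$. The output is therefore well defined and feasible for \eqref{P1}, and its cost is $T$. For $\mu>0$,
\begin{equation}\label{success}
T\le\mu\iff \mu R_i\ge\epsilon\text{ for all }i,\text{ and }\mu R_i<1\text{ for fewer than $K$ indices }i .
\end{equation}

\begin{table}[htb]
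\centering
\caption{Rounding for the minimization model}\label{tab:min}
\smallskip
\begin{tabular}{|l|}
\hline
S0: Compute an optimal solution $(\bar\beta,\bar X)$ of \eqref{SDPmin}.\rule{0pt}{13pt}\\
S1: Draw a standard Gaussian $g$. Put $\xi=\bar X^{1/2}g$ and $R_i=\xi^HH_i\xi/\|\xi\|^2$.\\
S2: Set $\beta_i=1$ for $Q$ indices with the largest $R_i$, and $\beta_i=0$ for the others.\\
S3: Put $T=\max\{1/R_{[Q]},\ \epsilon/R_{[M]}\}$, omitting the second term if $\epsilon=0$.\\
S4: Return $\beta$ and $w=\sqrt T\,\xi/\|\xi\|$.\\[3pt]
\hline
\end{tabular}
\end{table}

Put $B=\bar X$ and, when $d_i>0$, $A_i=\bar X^{1/2}H_i\bar X^{1/2}/\Tr[H_i\bar X]$. These matrices are positive semidefinite with trace one, and
\begin{equation}\label{Ri}
R_i\ge d_i\,\frac{g^HA_ig}{g^HBg}.
\end{equation}

\subsection{Analysis of the worst-case ratio}
We need three lemmas. The first estimates one quotient in \eqref{Ri}, independently of the ranks.

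\begin{lemma}\label{lem:gauss}
If $A,B\succeq0$ have trace one and $0<t\le1$, then $\Prob(g^HAg<t\,g^HBg)\le F(t)$. Consequently, when $d_i>0$, the probability that $R_i<td_i$ is at most $F(t)$ for $t\le1$ and at most $t^a$ for every $t>0$.
\end{lemma}

\begin{proof}
Let $\gamma_j=a|g_j|^2$. These are independent gamma variables of shape $a$ and scale $1$. Let $Y=\sum_j\lambda_j\gamma_j$, where the $\lambda_j$ are real, $\sum_j\lambda_j\ge0$ and $\lambda_1=\max_j\lambda_j>0$. We first show that $\Prob(Y<0)$ does not decrease when a positive coefficient, say $\lambda_2$, is merged into $\lambda_1$.

Add to $Y$ an independent centered normal variable with variance $\sigma^2$ and density $n_\sigma$. Let $\Psi$ be the probability that the sum is negative, and let $f(x)=\E\,n_\sigma(x-Y)$ be its density. Then $f$ is smooth with bounded derivatives. Normal laws and real multiples of gamma laws are self-decomposable, and so are their convolutions. By Yamazato's theorem \cite{Yam}, every self-decomposable law on $\R$ is unimodal. Let $-m$ be a mode of $f$, and define
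\[
\phi(s)=\int_0^\infty f(-su)e^{-u}\,du .
\]
For bounded $h$ we have $\E[\gamma_jh(\gamma_j)]=a\,\E h(\gamma_j+E)$, where $E$ is an independent standard exponential variable. Therefore
\begin{equation}\label{identities}
\frac{\partial\Psi}{\partial\lambda_j}=-\E[\gamma_jn_\sigma(-Y)]=-a\phi(\lambda_j),\qquad
a\sum_j\lambda_j\phi(\lambda_j)=\E[Yn_\sigma(-Y)]=\sigma^2f'(0).
\end{equation}

We claim that $\phi(\lambda_1)\le\phi(\lambda_2)$ if $0<\lambda_2<\lambda_1$. If $m\le0$, this holds because $\phi$ is nonincreasing on $[0,\infty)$. Let $m>0$. Then $f'(0)\le0$, and $\phi(s)\le\phi(0)$ for $s\le0$. For $s>0$,
\[
s^2e^{m/s}\phi'(s)=\int_0^\infty y\,\big(-f'(-y)\big)\,e^{(m-y)/s}\,dy .
\]
Since $-f'(-y)\ge0$ for $y<m$ and $-f'(-y)\le0$ for $y>m$, the right side is nonincreasing in $s$. So on $[0,\infty)$ the function $\phi$ is first nondecreasing and then nonincreasing. If $\phi(\lambda_1)>\phi(\lambda_2)$, it follows that $\phi\ge\phi(0)$ on $[0,\lambda_1]$ and $\phi(\lambda_1)>\phi(0)$. Then $\sum_j\lambda_j\phi(\lambda_j)>\phi(0)\sum_j\lambda_j\ge0$, contradicting \eqref{identities}. This proves the claim. Hence $\Psi$ is nondecreasing along $(\lambda_1+s,\lambda_2-s)$, $0\le s\le\lambda_2$. Letting $\sigma\to0$ gives the merging statement, since $Y$ has no atoms.

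Now let the $\lambda_j$ be the eigenvalues of $A-tB$, and let $-\nu$ be the sum of the negative ones. We may assume $\nu>0$. If $\Pi$ projects onto the corresponding eigenvectors, then $\nu=\Tr[\Pi(tB-A)]\le t$. The positive eigenvalues sum to $\nu+1-t\ge\nu/t$. Merging them all, we obtain
\[
\Prob(g^HAg<t\,g^HBg)\le\Prob(|g_1|^2<tV)=\E F(tV)\le F(t),
\]
where $V=\nu^{-1}\sum_{\lambda_j<0}|\lambda_j||g_j|^2$ has mean one and is independent of $g_1$. The last assertion of the lemma follows from \eqref{Ri} and \eqref{Fbounds}.
\end{proof}

A union bound based on Lemma \ref{lem:gauss} gives the correct order but not the correct real constant. The next two lemmas remove that loss. For a unit vector $u\in\R^r$, the \emph{zone} with normal $u$ and half-width $\alpha$ is the set of unit vectors $z$ with $|u^Tz|<\sin\alpha$.

\begin{lemma}\label{lem:zone}
Finitely many zones whose half-widths sum to $\alpha<\pi/2$ leave uncovered at least a fraction $(1-\sin\alpha)^r$ of the unit sphere of $\R^r$.
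\end{lemma}

\begin{proof}
We use induction on the number of zones. Let $u_i$ and $\alpha_i$ be their normals and half-widths, and put $v_i=u_i\sin\alpha_i$ and $\alpha_\cJ=\sum_{i\in\cJ}\alpha_i$.

Suppose first that $\|\sum_{i\in\cJ}\pm v_i\|>\sin\alpha_\cJ$ for some set $\cJ$ and some signs. We argue as in \cite[Lemma 4]{JP}. Take $\cJ$ minimal, so that $|\cJ|\ge2$. Absorb the signs into the $u_i$ and put $v=\sum_{i\in\cJ}v_i$. For $i\in\cJ$ and $\psi=\alpha_\cJ-\alpha_i$ we have $\|v\|-\sin\alpha_i\cos\psi>\cos\alpha_i\sin\psi$. Squaring and using minimality gives
\[
\|v\|^2-2\|v\|\sin\alpha_i\cos\psi+\sin^2\alpha_i>\sin^2\psi\ge\|v-v_i\|^2 .
\]
Thus the angle between $u_i$ and $v$ is less than $\alpha_\cJ-\alpha_i$. So the zone with normal $v/\|v\|$ and half-width $\alpha_\cJ$ contains all the zones in $\cJ$. Replace them by it and apply the induction hypothesis.

Otherwise $\|\sum_is_iv_i\|\le\sin\alpha$ for every sign vector $s$. For $\|x\|\le1-\sin\alpha$, choose $s$ to maximize $\|x+\sum_is_iv_i\|$, breaking ties in a fixed order, and call the resulting point $y(x)$. Then $\|y(x)\|\le1$. Flipping $s_i$ does not increase the norm, so $s_iu_i^Ty(x)\ge\sin\alpha_i>0$ for all $i$. Hence the direction of $y(x)$ is uncovered. Moreover, $y(x)$ determines $s$ and therefore $x$. The map $y$ is thus an injective piecewise translation, and its image occupies a fraction $(1-\sin\alpha)^r$ of the unit ball.
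\end{proof}

The following estimate is the key to the sharp constants. It holds in every dimension and for every rank.

\begin{lemma}\label{lem:key}
Let $\F=\R$. For each $\eta\in(0,1)$ there is $\delta=\delta(\eta)>0$ with the following property. If $A_1,\dots,A_n,B\succeq0$ have trace one, $0<b_i\le\delta$, and $\sum_ib_i\le(1-\eta)/\kappa$, then
\[
\Prob\big(g^TA_ig\ge b_i^2\,g^TBg\ \text{ for all }i\big)\ge\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rank one in a fixed dimension.} Let $C\succeq0$ be $r\times r$ with trace one, and put $D=C+\frac12I$. Let $u,z$ be unit vectors with $|u^Tz|<b\sqrt x$, where $x=z^TCz\le1$. Then
\[
x+u^TCu\le\lambda_{\max}(zz^T+uu^T)=1+|u^Tz|\le1+b .
\]
Using $(u^TD^{-1}u)(u^TDu)\ge1$ and $x(\frac32-x)\le\frac12(\frac12+x)$, we get
\[
\frac{(u^Tz)^2}{(u^TD^{-1}u)(z^TDz)}<b^2\,\frac{x(\frac32+b-x)}{\frac12+x}\le b^2\Big(\frac12+b\Big).
\]
Define $\omega(b)=\arcsin\min\{1,b\sqrt{1/2+b}\}$. If $\omega(b)<\pi/2$, the last display says that the direction of $D^{1/2}z$ lies in the zone with normal along $D^{-1/2}u$ and half-width $\omega(b)$. There is an absolute constant $c_0$ such that $\omega(b)\le b/\sqrt2+c_0b^2$ for all $b>0$.

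Since $\frac12I\preceq D\preceq\frac32I$, the map $D^{-1/2}$ multiplies volumes by at least $(2/3)^{r/2}$ and lengths by at most $\sqrt2$. It therefore multiplies the spherical measure of any cone by at least $3^{-r/2}$. By Lemma \ref{lem:zone}, if $\tilde u_i$ are unit vectors, $\sum_i\omega(\tilde b_i)\le\alpha<\pi/2$, and $z$ is uniform on the sphere, then
\begin{equation}\label{step1}
\Prob\big(|\tilde u_i^Tz|\ge\tilde b_i\sqrt{z^TCz}\ \text{ for all }i\big)\ge3^{-r/2}(1-\sin\alpha)^r .
\end{equation}

\emph{Step 2: matrices close to rank one.} Let $\cJ=\{i:\lambda_{\max}(A_i)\ge1-\eta\}$, and for $i\in\cJ$ let $u_i$ be a top unit eigenvector, so that $A_i\succeq(1-\eta)u_iu_i^T$. Fix $r=r(\eta)\ge5$ with $(1-\eta)r<r-2$. We may write $g=Wz$, where $W$ is an $N\times r$ matrix of independent standard normal entries and $z$ is an independent uniform unit vector in $\R^r$. Put
\[
\tau=\Tr[W^TBW],\quad C=\frac{W^TBW}{\tau},\quad \tilde u_i=\frac{W^Tu_i}{\|W^Tu_i\|},\quad
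\tilde b_i=\frac{b_i}{\sqrt{1-\eta}}\cdot\frac{\sqrt\tau}{\|W^Tu_i\|}.
\]
The event in \eqref{step1} then implies the required inequalities for all $i\in\cJ$.

The variable $\|W^Tu_i\|^2$ is $\chi^2_r$, and $\tau$ is a convex combination of $\chi^2_r$ variables. By the Cauchy--Schwarz inequality,
\[
\E\frac{\sqrt\tau}{\|W^Tu_i\|}\le\sqrt{\frac r{r-2}},\qquad
\E\frac{\tau}{\|W^Tu_i\|^2}\le\sqrt{\frac{r(r+2)}{(r-2)(r-4)}}\le4 .
\]
Hence
\[
\E\sum_{i\in\cJ}\omega(\tilde b_i)\le\frac\pi2\sqrt{\frac{(1-\eta)r}{r-2}}+\frac{4c_0\delta}{\kappa}.
\]
For small $\delta$ this is at most some $\alpha_0<\pi/2$ depending only on $\eta$. Fix $\alpha\in(\alpha_0,\pi/2)$. Apply Markov's inequality to the sum, and then \eqref{step1} conditionally on $W$. All the inequalities with $i\in\cJ$ hold with probability at least
\[
q=(1-\alpha_0/\alpha)\,3^{-r/2}(1-\sin\alpha)^r>0 .
\]

\emph{Step 3: the other matrices.} If $i\notin\cJ$, then $\Tr[A_i^2]\le1-\eta$. For $\theta>0$, the quadratic term of the determinant gives $\det(I+\theta A_i)\ge\theta^2(1-\Tr[A_i^2])/2\ge\theta^2\eta/2$. Thus, for $s>0$,
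\[
\Prob(g^TA_ig<s)\le e\,\E e^{-g^TA_ig/s}=e\det(I+2A_i/s)^{-1/2}\le es/\sqrt{2\eta}.
\]
Also $\E(g^TBg)^3\le\E g_1^6=15$ by convexity. So inequality $i$ fails with probability at most
\[
\Prob(g^TA_ig<b_i^{3/2})+\Prob(g^TBg>b_i^{-1/2})\le(15+e/\sqrt{2\eta})\,b_i^{3/2}.
\]
Since $\sum_ib_i^{3/2}\le\sqrt\delta/\kappa$, these probabilities sum to at most $q/2$ for small $\delta$. Requiring also $\delta\le q/2$ completes the proof.
\end{proof}

\subsubsection{The case $0<\epsilon\le1$}
Define
\[
S=M-Q+\epsilon^aQ,\qquad \Phi=\min\Big\{M,\ S\Big(1+\frac1{\epsilon^aK}\Big)\Big\}.
\]
The second entry of the minimum equals $S+Q/K+(1-1/K)\epsilon^{-a}$. Hence $\Phi^p$ has the order shown in \eqref{order}.

\begin{theorem}\label{thm:order}
Let $0<\epsilon\le1$.
\begin{itemize}
\item[\rm(a)] For all $M$ and $Q$,
\[
\frac{\Phi^2}{49}\le\mu_\R\le\Phi^2,\qquad \frac{\Phi}{27}\le\mu_\C\le\Phi .
\]
The procedure in Table \ref{tab:min} satisfies $\Prob(T\le\mu\,v^{\min}_{\rm SDP})\ge1-\Phi/\mu^a$ for every $\mu>0$. The lower bounds hold already for $N=2$ and rank-one data.
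\item[\rm(b)] If $4(K+Q/K)\le\epsilon^{-a}\le\kappa Q$, then $\mu_\F=1/\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bounds in} (a). By \eqref{success} and Markov's inequality,
\begin{equation}\label{failure}
\Prob(T>\mu)\le\Prob\big(\mu R_{[M]}<\epsilon\big)+\frac1K\sum_i\Prob(\mu R_i<1).
\end{equation}
From \eqref{convex} we have $\sum_i(\epsilon/d_i)^a\le S$. Lemma \ref{lem:gauss} therefore gives
\begin{equation}\label{twoterms}
\Prob\big(\mu R_{[M]}<\epsilon\big)\le\frac S{\mu^a},\qquad
\frac1K\sum_i\Prob(\mu R_i<1)\le\frac{S}{\mu^a\epsilon^aK}.
\end{equation}
For the other entry of $\Phi$, put $t_i=1$ for $Q$ indices with the largest $d_i$, and $t_i=\epsilon$ for the others. Then $\sum_it_i=\sum_id_i$, and in both cases $(t_i-d_i)/d_i\le(t_i-d_i)/d_{[Q]}$. Summing gives $\sum_it_i/d_i\le M$. By concavity of $t\mapsto t^a$,
\[
\Prob(T>\mu)\le\sum_i\Prob(\mu R_i<t_i)\le\mu^{-a}\sum_i(t_i/d_i)^a\le M/\mu^a .
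\]
Thus $\Prob(T>\mu)\le\Phi/\mu^a$, which is less than one whenever $\mu>\Phi^p$.

\emph{Lower bounds in} (a). Put $m=\mu_\F^a\ge1$. In each instance below, $X=I/2$ is feasible for \eqref{SDPmin} with $\beta_1=\dots=\beta_Q=1$, so $\mu_\F\ge v^{\min}_{\rm QP}$.

In the first instance, $H_1,\dots,H_Q$ is a $Q$-family, and the remaining matrices are $\epsilon$ times an $(M-Q)$-family. All forms must reach $\epsilon$, so
\[
m\ge\kappa\epsilon^aQ,\qquad m\ge\kappa(M-Q).
\]
In addition, either the first $Q$ forms all reach $1$ or one of the others does. Hence
\begin{equation}\label{dichotomy}
m\ge\min\{\kappa Q,\ (2\epsilon)^{-a}\}.
\end{equation}

In the second instance, needed only if $Q\ge K$, take $K$ copies of each member of a $\lfloor Q/K\rfloor$-family, and add further copies to reach $M$ matrices. Only $K-1$ indices have $\beta_i=0$, so every member must reach $1$. Thus $m\ge\kappa\lfloor Q/K\rfloor$, and $Q/K\le(1/\kappa+1)m$.

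The third instance is real. Apply Lemma \ref{lem:cover} with $t_i=\epsilon$ for $i\le Q$ and $t_i=1$ for $i>Q$. Put $H_i=G_i$ for $i\le Q$ and $H_i=\epsilon G_i$ for $i>Q$. All forms must reach $\epsilon$, so
\begin{equation}\label{reallower}
\mu_\R\ge(\kappa S)^2=2S^2/\pi^2 .
\end{equation}

We now have $S\le m/\kappa$ for $\F=\R$ and $S\le2m/\kappa$ for $\F=\C$. If $m\ge\kappa Q$, then $\Phi\le M\le2m/\kappa$, which suffices. Otherwise \eqref{dichotomy} gives $\epsilon^{-a}\le2^am$, and
\[
\Phi\le S+Q/K+\epsilon^{-a}\le
\begin{cases}(\sqrt2\,\pi+1+\sqrt2)\,m<7m,&\F=\R,\\ (16+9+2)\,m=27m,&\F=\C.\end{cases}
\]

\emph{Proof of} (b). Take $\mu=1/\epsilon$. The function $d\mapsto F(\epsilon/d)$ is convex on $[\epsilon,1]$. By Lemma \ref{lem:gauss} and \eqref{convex}, $\sum_i\Prob(\mu R_i<1)\le(K-1)F(1)+\epsilon^aQ$. So \eqref{failure} and the first bound in \eqref{twoterms} give
\[
\Prob(T>1/\epsilon)\le F(1)+\epsilon^a(K+Q/K)+(\epsilon^aK)(\epsilon^aQ/K)\le0.683+\tfrac14+\tfrac1{64}<0.95 .
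\]
For the lower bound, replace the last $M-Q$ matrices of the first instance by $\epsilon I$. The argument for \eqref{dichotomy} then gives $\mu_\F\ge\min\{(\kappa Q)^p,1/\epsilon\}=1/\epsilon$.
\end{proof}

In the real case, \eqref{reallower} is asymptotically exact once $\sqrt\epsilon\,K$ is large.

\begin{theorem}\label{thm:real}
Let $\F=\R$ and $\eta\in(0,1)$, and let $\delta=\delta(\eta)$ be as in Lemma \ref{lem:key}. If $\sqrt\epsilon\,K\ge2/(\kappa\delta)$, then
\[
\frac2{\pi^2}\big[M-Q+\sqrt\epsilon\,Q\big]^2\le\mu_\R\le\frac{2}{(1-\eta)^2\pi^2}\big[M-Q+\sqrt\epsilon\,Q\big]^2 .
\]
One run of the procedure achieves the upper bound with probability at least $\delta/2$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{reallower}. Put $\mu=(\kappa S)^2/(1-\eta)^2$ and $b_i=\sqrt{\epsilon/(\mu d_i)}$. By \eqref{convex}, $\sum_ib_i\le S/\sqrt\mu=(1-\eta)/\kappa$. Since $S\ge\sqrt\epsilon\,K$, we also have $b_i\le1/(\kappa S)\le\delta$. By Lemma \ref{lem:key} and \eqref{Ri}, the first term on the right of \eqref{failure} is at most $1-\delta$. By \eqref{twoterms}, the second is at most $1/(\kappa\sqrt\epsilon\,K)\le\delta/2$.
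\end{proof}

{\bf Remark.} Selecting the $Q$ largest $\bar\beta_i$, as in \cite{XHL}, cannot give these bounds. Take the first instance above with $\F=\R$, $0<\epsilon<1$ and $2\le Q\le M-2$. The real $n$-family constructed in Lemma \ref{lem:cover} sums to $nI$ for $n\ge2$. Adding the constraints of \eqref{SDPmin} shows that $\Tr[\bar X]=1$ and that all of them are tight. Adding the first $Q$ then gives $\bar\beta_1=\dots=\bar\beta_Q=1$. With this selection every feasible $w$ has $\|w\|^2\ge\kappa^2\max\{Q,M-Q\}^2\ge M^2/(2\pi^2)$, although $\Phi^2$ can be of order $M$.

\subsubsection{The case $\epsilon=0$}
Now $d_i=\bar\beta_i$. Given $\mu$, let $Z$ be the number of indices with $\mu R_i\ge1$. Then $T\le\mu$ if and only if $Z\ge Q$. Since $Z\le M=Q-1+K$,
\begin{equation}\label{count}
\Prob(T\le\mu)\ge(\E Z-Q+1)/K .
\end{equation}
Let $\cI$ index $Q$ largest entries of $\bar\beta$. Put $\theta=\bar\beta_{[Q]}\ge1/K$ and $\Delta=\sum_{i\in\cI}(1-\bar\beta_i)=\sum_{i\notin\cI}\bar\beta_i$. Then
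\begin{equation}\label{excess}
\sum_{i\in\cI}\Big(\frac1{\bar\beta_i}-1\Big)\le\frac\Delta\theta\le M-Q .
\end{equation}

\begin{theorem}\label{thm:zero}
Let $\epsilon=0$. For all $M$ and $Q$,
\begin{align*}
\max\{K,\ 2Q^2/\pi^2\}&\le\mu_\R\le\max\{K,\ 7(Q-1)^2\},\\
\max\{K,\ Q/8\}&\le\mu_\C\le\max\{K,\ 3(Q-1)\}.
\end{align*}
One run of the procedure achieves these upper bounds with probability at least $1/(100K)$. In addition, $\mu_\C\le M$.
\end{theorem}

\begin{proof}
Let $\mu>1$ be the displayed upper bound, and let $\cJ=\{i:\mu\bar\beta_i\ge1\}$. Since $\mu\ge K$, we have $\cI\subseteq\cJ$. The numbers $x_i=(\mu\bar\beta_i-1)/(\mu-1)$ lie in $[0,1]$ for $i\in\cJ$ and are negative otherwise. Hence
\[
\sum_{i\in\cJ}x_i\ge\sum_{i\in\cM}x_i=Q-\frac{M-Q}{\mu-1}\ge Q-1 .
\]
For $i\in\cJ$ we have $\mu\bar\beta_i=(1-x_i)+x_i\mu$. Lemma \ref{lem:gauss} and the convexity of $F(1/y)$ give
\[
\Prob(\mu R_i\ge1)\ge1-F\big(1/(\mu\bar\beta_i)\big)\ge1-F(1)+x_i\big(F(1)-F(1/\mu)\big).
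\]
Summing over $\cJ$ yields $\E Z\ge Q-F(1)-(Q-1)F(1/\mu)$. By \eqref{Fbounds}, the amount subtracted from $Q$ is at most $0.683+\sqrt{2/(7\pi)}<0.99$ for $\F=\R$, and at most $0.633+1/3<0.99$ for $\F=\C$. Now apply \eqref{count}.

For $\F=\C$ and any $\mu>M$, Lemma \ref{lem:gauss} and \eqref{excess} give $\Prob(T>\mu)\le\sum_{i\in\cI}1/(\mu\bar\beta_i)\le M/\mu<1$. So $\mu_\C\le M$.

For the lower bounds, a $Q$-family together with $M-Q$ zero matrices has ratio at least $(\kappa Q)^p$. Next fix a unit vector $u$, and take $Q-1$ copies of $uu^H$ and $K$ copies of $uu^H/K$. Then $X=uu^H$ is feasible, with $\beta_i=1$ on the first group and $\beta_i=1/K$ on the second. Every binary $\beta$ selects a member of the second group, so $v^{\min}_{\rm QP}\ge K$.
\end{proof}

Theorems \ref{thm:order} and \ref{thm:zero} show that the maximum of $\mu_\C$ over all $Q$ and $\epsilon$ is exactly $M$, attained at $Q=1$, $\epsilon=0$. In the real case, the lower bound of Theorem \ref{thm:zero} is asymptotically exact.

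\begin{theorem}\label{thm:zeroreal}
Let $\epsilon=0$. As $M\to\infty$, uniformly in $1\le Q\le M$,
\[
\mu_\R=(1+o(1))\max\{M-Q+1,\ 2Q^2/\pi^2\}.
\]
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$ and put $\mu=(1-\eta)^{-2}\max\{K,(\kappa Q)^2\}$. This tends to infinity with $M$, uniformly in $Q$. It suffices to show that $\Prob(T\le\mu)>0$ for large $M$.

Let $n$ be the number of indices $i\notin\cI$ with $\mu\bar\beta_i\ge1$. Since $\Delta\ge1-\theta$,
\[
\Delta\le n\theta+K/\mu\le n\theta+1-\eta\le n\theta+(1-\eta)(\Delta+\theta).
\]
So $\Delta/\theta\le(n+1)/\eta$. For $i\in\cI$ put $b_i=(\mu\bar\beta_i)^{-1/2}\le\mu^{-1/2}/\bar\beta_i$. From \eqref{excess},
\[
\max_{i\in\cI}b_i\le\frac1{\sqrt\mu}+\frac{n+1}{\eta\sqrt\mu},\qquad
\sum_{i\in\cI}b_i\le\frac{1-\eta}\kappa+\frac{n+1}{\eta\sqrt\mu}.
\]
If $n\le7$ and $M$ is large, Lemma \ref{lem:key} applies with $\eta/2$ in place of $\eta$. By \eqref{Ri}, we then have $\mu R_i\ge1$ for all $i\in\cI$ with probability at least $\delta(\eta/2)$.

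If $n\ge8$, we use Lemma \ref{lem:gauss}. An index $i\in\cI$ has $\mu R_i\ge1$ with probability at least $1-b_i$. Each of the $n$ other indices has this property with probability at least $1-F(1)>0.3$. Once $\eta\sqrt\mu\ge100$,
\[
\E Z\ge Q-\pi/\sqrt2-0.01(n+1)+0.3n\ge Q ,
\]
and \eqref{count} gives $\Prob(T\le\mu)\ge1/K$.
\end{proof}

Table \ref{tab:summary} collects the results of this section.

\begin{table}[htb]
\centering
\caption{Worst-case ratios for the minimization model}\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|c|}
\hline
\multicolumn{2}{|c|}{}&$\F=\R$&$\F=\C$\\ \hline
&all parameters&between $\Phi^2/49$ and $\Phi^2$&between $\Phi/27$ and $\Phi$\\ \cline{2-4}
$\epsilon>0$&exact value&\multicolumn{2}{c|}{$1/\epsilon$ if $4(K+Q/K)\le\epsilon^{-a}\le\kappa Q$}\\ \cline{2-4}
&$\sqrt\epsilon\,K\to\infty$&$(2/\pi^2+o(1))\,S^2$&---\\ \hline
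&all parameters&$\Theta(K+Q^2)$&$\Theta(M)$, at most $M$\\ \cline{2-4}
$\epsilon=0$&exact value&$K$ if $K\ge7(Q-1)^2$&$K$ if $K\ge3(Q-1)$\\ \cline{2-4}
&$M\to\infty$&$(1+o(1))\max\{K,2Q^2/\pi^2\}$&---\\ \hline
\end{tabular}
\end{table}

\section{Tight bounds for the maximization model}
\subsection{The SDP relaxation and its rounding}
The relaxation of \eqref{P2} is
\begin{equation}\label{SDPmax}
\begin{aligned}
v^{\max}_{\rm SDP}=\max_{X\succeq0,\ \beta\in[0,1]^M}\quad&\Tr[X]\\
{\rm s.t.}\quad&\Tr[H_iX]\le\beta_i\epsilon+(1-\beta_i),\ \ i\in\cM,\qquad\textstyle\sum_i\beta_i=Q .
\end{aligned}
\end{equation}
Let $(\hat\beta,\hat X)$ be optimal, and scale the data so that $\Tr[\hat X]=1$. In this section $d_i=\hat\beta_i\epsilon+1-\hat\beta_i$. The procedure in Table \ref{tab:max} combines the sampling of \cite{NRT} with deferred selection. It always has $\|\xi\|=1$, and its output is feasible with value $1/T$.

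\begin{table}[htb]
\centering
\caption{Rounding for the maximization model}\label{tab:max}
\smallskip
\begin{tabular}{|l|}
\hline
S0: Solve \eqref{SDPmax} and write $\hat X=U\Sigma U^H$, with $U$ unitary and $\Sigma$ diagonal.\rule{0pt}{14pt}\\
S1: Draw $\zeta_1,\dots,\zeta_N$ independently and uniformly from $\{z\in\F:|z|=1\}$.\\
S2: Put $\xi=U\Sigma^{1/2}\zeta$ and $R_i=\xi^HH_i\xi$.\\
S3: Set $\beta_i=1$ for $Q$ indices with the smallest $R_i$, and $\beta_i=0$ for the others.\\
S4: Put $T=\max\{R_{[1]},\ R_{[K]}/\epsilon\}$. Return $\beta$ and $w=\xi/\sqrt T$.\\[3pt]
\hline
\end{tabular}
\end{table}

\subsection{The asymptotic ratio}
We first record a tail bound and a matching family of instances. Both proofs are standard. The Gaussian linearization in the first is used, for example, in \cite{HKZ}.

\begin{lemma}\label{lem:tail}
For $s>0$ and $\eta\in(0,1)$, we have $\Prob(R_i>sd_i)\le\min\{1/s,\ \eta^{-1}e^{-(1-\eta)s/p}\}$.
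\end{lemma}

\begin{proof}
Write $R_i/d_i=\zeta^HA\zeta$, where $A\succeq0$ and $\Tr[A]\le1$. Its mean is at most one, which gives the first bound. For $y\in\F^N$ we have $\E e^{{\rm Re}\,y^H\zeta}\le e^{p\|y\|^2/4}=\E e^{{\rm Re}\,y^Hg}$. With $\theta=(1-\eta)/p$ and $g$ independent of $\zeta$, it follows that
\[
\E e^{\theta\zeta^HA\zeta}=\E\exp\big(\sqrt{4\theta/p}\ {\rm Re}\,g^HA^{1/2}\zeta\big)\le\E e^{\theta g^HAg}=\det(I-p\theta A)^{-1/p}\le\eta^{-1}.
\]
Markov's inequality gives the second bound.
\end{proof}

\begin{lemma}\label{lem:caps}
For large $n$ there are $r$ and $r\times r$ matrices $E_1,\dots,E_n\succeq0$ over $\F$ with $\Tr[E_j]\le r$ such that $\max_jw^HE_jw\ge\ell(n)\|w\|^2$ for all $w$, where $\ell(n)=(p-o(1))\ln n$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$, let $r=\lceil\ln^2n\rceil$, and draw independent standard Gaussian $h_1,\dots,h_n\in\F^r$. Each has $\|h_j\|^2>(1+\eta)r$ with probability exponentially small in $r$, so with probability tending to one none does. For a fixed unit vector $w$ and large $n$,
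\[
\Prob\big(|h_j^Hw|^2\ge(1-\eta)p\ln n\big)\ge n^{-1+\eta/2}.
\]
The unit sphere has a $(1/r)$-net with at most $(3r)^{2r}$ points, and $(3r)^{2r}\exp(-n^{\eta/2})\to0$. So with probability tending to one, every net point has such an index $j$. When both events occur, every unit $w$ satisfies $\max_j|h_j^Hw|\ge\sqrt{(1-\eta)p\ln n}-\sqrt{2/r}$. Take $E_j=h_jh_j^H/(1+\eta)$ and let $\eta\to0$ slowly.
\end{proof}

\begin{theorem}\label{thm:max}
Put $L=\ln\max\{K,M/K,M^\epsilon\}$ and $\Lambda=\max\{\tilde c/\epsilon,\ pL\}$. As $M\to\infty$, uniformly in $1\le Q\le M$ and $0<\epsilon\le1$,
\[
\rho_\F=(1+o(1))\,\Lambda .
\]
\end{theorem}

\begin{proof}
Note that $L\ge\frac12\ln M$. Fix $\eta\in(0,1)$ and put
\[
\rho=\frac{(1+\eta)^2}{1-\eta}\Lambda,\qquad\sigma=\frac{(1-\eta)\rho}{p}\ge(1+\eta)^2L .
\]
Below, $M$ is large in terms of $\eta$ only. By Markov's inequality,
\begin{equation}\label{failmax}
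\Prob(T>\rho)\le\sum_i\Prob(R_i>\rho)+\frac1K\sum_i\Prob(R_i>\epsilon\rho).
\end{equation}
The function $d\mapsto e^{-\sigma/d}$ is convex on $(0,1]$ when $\sigma\ge2$. By Lemma \ref{lem:tail}, the first sum is therefore at most
\[
\eta^{-1}\big((M-Q)e^{-\sigma}+Qe^{-\sigma/\epsilon}\big)\le2\eta^{-1}e^{L-\sigma}=o(1).
\]

For the second sum put $x_i=d_i/\epsilon\ge1$. Lemma \ref{lem:tail} gives $\Prob(R_i>\epsilon\rho)\le\min\{x_i/\rho,\ \eta^{-1}e^{-\sigma/x_i}\}$. We claim that
\[
\Prob(R_i>\epsilon\rho)\le\eta^{-1}e^{-(1+\eta)L}+(1+\eta)(x_i-1)/\rho .
\]
If $x_i\le1+\eta$, the first term suffices. If $x_i\ge1+1/\eta$, then $x_i\le(1+\eta)(x_i-1)$ and the second term suffices. In between, the probability is at most $\eta^{-1}e^{-\sigma\eta/(1+\eta)}$, which for large $M$ is less than $\eta/\rho\le(x_i-1)/\rho$. This proves the claim.

Now $\sum_i(x_i-1)=(1-\epsilon)(K-1)/\epsilon\le K\tilde c/\epsilon\le K\Lambda$ and $M/K\le e^L$. So the last term of \eqref{failmax} is at most $\eta^{-1}e^{-\eta L}+(1-\eta)/(1+\eta)$. Hence $\Prob(T\le\rho)\ge\eta$ for large $M$, which proves the upper bound.

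For the lower bound we use four instances. Matrices that are not specified are zero.
\begin{itemize}
\item Take $N=1$ and $K$ of the $H_i$ equal to $\tilde c$. Then $X=1$ is feasible, with $\beta_i=1/K$ on these indices and $\beta_i=1$ elsewhere. A binary $\beta$ selects one of them, so the ratio is at least $\tilde c/\epsilon$.
\item Take $E_1,\dots,E_n$ with $n=M-Q$. Then $X=I/r$ is feasible with $\beta_i=0$ on these indices, and the ratio is at least $\ell(K-1)$.
\item Take $\epsilon E_1,\dots,\epsilon E_n$ with $n=M$. Then $X=I/r$ is feasible, and the ratio is at least $\epsilon\,\ell(M)$.
\item Take $K$ copies of each of $\epsilon E_1,\dots,\epsilon E_n$ with $n=\lfloor M/K\rfloor$. Again $X=I/r$ is feasible. A binary $\beta$ selects a copy of each matrix, so the ratio is at least $\ell(\lfloor M/K\rfloor)$.
\end{itemize}
Of the last three instances, use one corresponding to the largest of $K$, $M^\epsilon$ and $M/K$. It has $n\ge\sqrt M-1$, so its ratio is at least $(p-o(1))L$.
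\end{proof}

For $Q<M$ we have $\tilde c\ge\frac12$, and so $\Lambda=\Theta(1/\epsilon+\ln M)$. The bound $O(\epsilon^{-1}\ln M)$ of \cite{XHL} thus has the right order for fixed $\epsilon$, but is too large by a factor of order $\min\{1/\epsilon,\ln M\}$ in general.

\section{Conclusion and Discussion}
The order of the SDP ratio for \eqref{P1} is now known for every $M$, $Q$ and $\epsilon$, and the ratio for \eqref{P2} is known asymptotically. The algorithms solve one SDP and then only sample and sort. No rank reduction is needed.

For $\epsilon>0$, every lower bound in Section 2 uses a feasible point of \eqref{SDPmin} with binary $\beta$. Theorems \ref{thm:order} and \ref{thm:real} therefore remain true if $\beta$ is kept binary in \eqref{SDPmin}. A better treatment of the binary variables alone cannot improve the worst-case order. For $\epsilon=0$, in contrast, the instance with ratio $K$ relies on a fractional $\beta$.

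Two questions about constants remain. We have not found the leading constant of $\mu_\C$ outside the ranges where it equals $K$ or $1/\epsilon$. Nor have we found that of $\mu_\R$ when $\epsilon>0$ and $\sqrt\epsilon\,K$ stays bounded, apart from Theorem \ref{thm:order}(b). The latter case involves $K$-fold coverings of the sphere by zones, which Lemma \ref{lem:zone} does not address.

\end{document}
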